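# A Sharp Sample Size Threshold for Nonconvex Sparse Recovery by Smoothed Active Set Continuation on Incoherent Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements a nonconvex continuation method needs to recover a sparse signal without ever selecting a wrong variable. The design is any fixed $n\times p$ matrix with unit columns whose coherence, ratio $n/p$ and distance from a tight frame are polynomially small in $p$. The signal has $k\le(1-c)n$ nonzero entries with random locations and signs. Its magnitudes $a_i$ are arbitrary, with dynamic range at most $\exp(p^{o(1)})$. The method is the unified primal dual active set algorithm with continuation, modified by smoothing the thresholding rule and rescaling the dual variable. For noise free data and the $\ell^0$, bridge, capped-$\ell^1$, SCAD and MCP penalties, the threshold as $p\to\infty$ is
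$$n^*_\rho=\sup_{T>0}\Big\{\#\{i:a_i>T\}+2\log p\sum_i f_\rho(a_i/T)^2\Big\},$$
up to a factor that tends to one as the smoothing and the grid are refined. Here $f_\rho$ is the residual of the thresholding operator. Above the threshold the method returns the signal exactly, and below it a wrong variable enters the path. On the same designs the lasso needs $(2-o(1))k\log p$ measurements for sign consistency. In contrast, $n^*_\rho$ is $O(k)$ for geometrically spaced magnitudes of polynomial dynamic range, and approaches $k$ for wider ranges. We also obtain the sharp threshold under Gaussian noise.

## 1 Introduction

We consider the linear model
$$y=\Psi x^\dagger+\eta,$$
where $\Psi\in\mathbb R^{n\times p}$ has unit columns $\psi_j$, the target $x^\dagger$ has $k$ nonzero entries, and $\eta$ is noise.

For the lasso on Gaussian designs, the cost of variable selection is known. Wainwright [21] showed that it is about $2k\log p$ measurements, and large coefficients do not reduce it.

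Nonconvex penalties $\rho_{\lambda,\tau}$ replace the lasso by
$$\min_x\ \tfrac12\|\Psi x-y\|^2+\sum_j\rho_{\lambda,\tau}(x_j).$$
Huang, Jiao, Jin, Liu, Lu and Yang [9] treated five such penalties with one Newton type method, the unified primal dual active set algorithm with continuation (UPDASC). In their experiments it identifies much larger supports than the lasso does. Their theorem, however, requires a restricted isometry constant of order $k^{-1/2}$, which forces $n\gtrsim k^2$ when $p\ge2n$. They ask for a theory that closes this gap.

A guarantee comparable to that of the lasso would not explain why the nonconvex path does better. We therefore ask how many measurements the path needs for a given penalty and a given signal.

### 1.1 Literature overview on sample sizes for nonconvex sparse recovery

First, nonconvex estimators and path following methods have the oracle property under restricted curvature conditions [13, 22]. These results use $n\gtrsim k\log p$. Their gain over the lasso lies in the bias and in the conditions on the design.

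Second, it is known that unequal magnitudes help on Gaussian designs. Fletcher, Rangan and Goyal [6] exploit them in a sequential detector that is told the ranking of the coefficients. Joseph and Barron [12] use a designed power allocation for channel coding. Sakata and Obuchi [14] study SCAD and MCP by methods of statistical physics. The closest threshold result is due to Takeuchi [16]. For amplitudes drawn from a fixed known law, he finds the multiple of $k\log(p/k)$ at which the squared error of Bayesian message passing vanishes. These analyses rely on the independence of the entries of $\Psi$.

Third, for a fixed incoherent design and a signal with random support and signs, Tropp [18] and Candès and Plan [3] showed that $\ell^1$ methods succeed when $k\lesssim p/(\|\Psi\|^2\log p)$. Chi and Calderbank [5] state a guarantee for orthogonal matching pursuit when, in addition, $k\lesssim1/(\mu^2\log p)$, where $\mu$ is the coherence. Schnass [15] showed that this algorithm benefits from decay. For geometrically spaced magnitudes of dynamic range $R$, her condition requires $k^2\mu^2\lesssim\log R$.

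### 1.2 Contributions

All results concern the incoherent, redundant, nearly tight designs and the random signals of Section 2.2. The algorithm is the smoothed and rescaled form of UPDASC in Section 3.1.

First, we prove matching upper and lower bounds on the sample size at which the whole path is free of wrong variables (Theorems 3.1 and 3.2). One formula covers all five penalties and all magnitude profiles, and it is the same for every design in the class.

Second, we show that the lasso needs $(2-o(1))k\log p$ measurements for sign consistency on each of these designs (Proposition 3.3). The nonconvex threshold ranges from about $2k\log p$ down to $k$. So on explicit designs with $p\asymp n^2$, signals with sufficiently spread magnitudes are recovered in polynomial time from $(1+\varepsilon)k$ measurements.

The main difficulty is that the design supplies no randomness, while the active set depends on all the signs and may contain a constant fraction of $n$ columns. We show that projecting out the columns of large coefficients leaves an incoherent design. We then show that the nonlinear iteration on the remaining columns agrees, uniformly over all coordinates, with a linear function of the signs and the noise.

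### 1.3 Organization of the paper

Section 2 defines the threshold and states the assumptions. Section 3 gives the algorithm and the main results, and Section 4 works out examples. The proofs are in the appendix.

## 2 Problem formulation

Throughout, $L=\log p$, and $\mathcal A^\dagger$ is the support of $x^\dagger$.

### 2.1 Nonconvex penalties

The thresholding operator of a penalty is $S^\rho(z)=\arg\min_u\{(u-z)^2/2+\rho_{\lambda,\tau}(u)\}$, with ties broken toward zero. It vanishes exactly on an interval $[-T,T]$, and we use $T$ in place of $\lambda$ as the path parameter. By the formulas in [9, Table 1],
$$z-S^\rho(z)=Tf_\rho(z/T),$$
where $f_\rho$ is odd, does not depend on $T$, and equals $v$ on $[-1,1]$. On $(1,\infty)$ it is nonincreasing with values in $[0,1]$.

| penalty | $f_\rho(v)$ for $v>1$ |
|---|---|
| $\ell^0$ | $0$ |
| bridge, $0<\tau<1$ | decreases from $\tau/(2-\tau)$, and is $O(v^{\tau-1})$ |
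| capped-$\ell^1$, $\tau>1/2$ | $\mathbf 1\{v\le\tau+1/2\}$ |
| SCAD, $\tau>2$ | $\min\{1,(\tau-v)_+/(\tau-2)\}$ |
| MCP, $\tau>1$ | $(\tau-v)_+/(\tau-1)$ |

Let $a_1\ge\dots\ge a_k>0$ be the magnitudes of the signal, and let $k(T)=\#\{i:a_i>T\}$. For a function $f$ put
$$\|f(a/T)\|^2=\sum_if(a_i/T)^2,\qquad n^*_f=\sup_{T>0}\big\{k(T)+2L\|f(a/T)\|^2\big\}.$$
We write $n^*_\rho$ when $f=f_\rho$. The first term counts the dimensions used by coefficients already found. The second measures the interference from coefficients not yet found and from the bias of the penalty.

### 2.2 Design and signal

Fix $c\in(0,1/2)$ and let $\mu=\max_{j\ne l}|\psi_j^\top\psi_l|$.

**Assumption 2.1.** The matrix $\Psi$ is deterministic, has unit columns, and satisfies
$$\max\Big\{\mu,\ \frac np,\ \Big\|\frac np\Psi\Psi^\top-I\Big\|\Big\}\le\vartheta:=p^{-c}.$$

This can be checked in polynomial time. It holds for the Kerdock frames, which are tight with $p\asymp n^2$ and $\mu=n^{-1/2}$. It also holds with high probability for normalized Gaussian matrices with $p=n^d$ and fixed $d>1$.

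**Assumption 2.2.** The magnitudes are deterministic and $k\le(1-c)n$. The signal is given by $x^\dagger_{\pi(i)}=s_ia_i$ for $i\le k$, where $\pi$ is a uniform permutation of $\{1,\dots,p\}$ and the $s_i$ are uniform signs. The noise is $\eta\sim N(0,\sigma^2I)$ with $\sigma\ge0$. All these variables are independent.

## 3 Primal dual active set algorithm

### 3.1 Smoothed active set continuation

A step of UPDASC declares $j$ active if $|x_j+d_j|>T$, where $d$ is the dual variable. It then prescribes $d$ on the active set and sets $x=0$ elsewhere. We let membership of the active set vary smoothly across a thin layer, in the spirit of smoothing Newton methods [4].

**Definition 3.1.** A *smooth rule* is a pair of $C^2$ functions, $q$ even and $b$ odd, such that for some $\theta>1$:

- $q=b=0$ on $[-1,1]$, and $0<q\le1$ elsewhere;
- $q(v)=1$ and $b(v)=0$ for $|v|\ge\theta$;
- the residual $f(v)=(1-q(v))v+b(v)$ has $f(v)/v$ nonincreasing on $(0,\infty)$.

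Each penalty has a *smoothing of width* $e\in(0,1)$, constructed as follows. Choose $V>1$ with $4\sum_{m\ge0}f_\rho(2^mV)^2\le e$. Let $\hat f$ equal $f_\rho(1+)$ on $(0,1]$, equal $f_\rho$ on $(1,V]$, and vanish beyond $V$. Let $q$ increase from $0$ to $1$ on $[1,1+e]$. For $v>0$ set $b(v)=q(v)\int\hat f(v/r)\varphi(r)\,dr$, where $\varphi$ is a smooth probability density supported in $[1,1+e]$. Since $\hat f$ is nonincreasing and at most one, this is a smooth rule, and
$$f_\rho(v)\mathbf 1\{v\le V\}\le f(v)\le(1+e)f_\rho\big(v/(1+e)\big),\qquad v>0.\tag{1}$$
For $\ell^0$ we have $b=0$ and may take $\theta=1+e$.

**Algorithm 1.** Fix a smooth rule, $\gamma\in[1/2,1)$ and levels $T_t=\gamma^tT_0$. Set $x^0=0$ and $z^0=\Psi^\top y$. For $t=1,2,\dots$:

1. Set $\mathcal A_t=\{j:|z^{t-1}_j|>T_t\}$, $q_j=q(z_j^{t-1}/T_t)$, $b_j=b(z_j^{t-1}/T_t)$ and $\nu_t=1-n^{-1}\sum_jq_j$.
2. Solve the linear equations
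$$x^t_j=q_j(x^t_j+d^t_j)-T_tb_j\quad(1\le j\le p),\qquad d^t=\nu_t^{-1}\Psi^\top(y-\Psi x^t).\tag{2}$$
3. Set $z^t=x^t+d^t$.

Equation (2) gives $x^t=0$ off $\mathcal A_t$. On $\mathcal A_t$ it is one linear system with matrix $\Psi_{\mathcal A_t}^\top\Psi_{\mathcal A_t}+\nu_t\,\mathrm{diag}(q_j^{-1}-1)$, so a step costs the same as in [9]. The factor $\nu_t$ is the degrees of freedom correction familiar from debiasing the lasso [10].

The steps use neither $k$, nor the magnitudes, nor $\sigma$. The iterates vanish as long as $T_t\ge\|\Psi^\top y\|_\infty$, so a larger $T_0$ on the same grid only adds steps that can be skipped.

### 3.2 The sharp threshold

In the statements below $p\to\infty$, while $c$, $\varepsilon$, $\gamma$ and the smooth rule are fixed. All other parameters may depend on $p$. The levels are deterministic, and $M\le p^{o(1)}$. Define
$$\Delta(T)^2=2L\,\frac{\|f(a/T)\|^2+n\sigma^2/T^2}{n-k(T)}.$$

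**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\varepsilon>0$, and let $T_0\ge a_1$ be so large that $\Delta(T_0)\le1/4$. Then the following hold with probability tending to one.*

*(i) If $\max_{t\le M}\Delta(T_t)\le\gamma-\varepsilon$, then Algorithm 1 is well defined and $\mathcal A_t\subset\mathcal A^\dagger$ for all $t\le M+1$. If in addition*
$$a_k\ge\theta T_M+\sigma\sqrt{\frac{2n\log k}{n-k}},\tag{3}$$
*then $x^{M+1}$ is the least squares estimator on $\mathcal A^\dagger$.*

*(ii) If $\max_{t\le M}\Delta(T_t)\ge\gamma+\varepsilon$, then $\mathcal A_t\not\subset\mathcal A^\dagger$ for some $t\le M+1$.*

For noise free data this becomes a statement about $n$ alone.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold with $\sigma=0$. Fix one of the five penalties and $\varepsilon\in(0,1)$. Use a smoothing of width $e$, with $e$ and $1-\gamma$ small enough in terms of $\varepsilon$. Let $T_0\ge6a_1\sqrt L$ and $T_M\le a_k/\theta$. Then the following hold with probability tending to one.*

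*(i) If $n\ge(1+\varepsilon)n^*_\rho$, then $\mathcal A_t\subset\mathcal A^\dagger$ for all $t\le M+1$, and $x^{M+1}=x^\dagger$.*

*(ii) If $n\le(1-\varepsilon)n^*_\rho$, then $\mathcal A_t\not\subset\mathcal A^\dagger$ for some $t\le M+1$.*

Thus $O(\log(La_1/a_k))$ linear solves suffice in case (i). The next result gives the comparison with the lasso on the same design.

**Proposition 3.3.** *Let Assumptions 2.1 and 2.2 hold with $\sigma=0$ and $n\le(2-\varepsilon)kL$. With probability tending to one, no minimizer of $\frac12\|\Psi x-y\|^2+\lambda\|x\|_1$, for any $\lambda>0$, has the sign vector of $x^\dagger$.*

**Remark 3.1.** Part (ii) of each theorem says that a wrong variable is selected. It does not exclude that the algorithm later removes that variable. The proofs use the smoothness of the rule, so they do not cover the unmodified algorithm of [9].

## 4 Examples and discussions

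Since $|f_{\ell^0}|\le|f_\rho|\le1$, every signal satisfies
$$k\le n^*_{\ell^0}\le n^*_\rho\le k+2kL.$$
So $\ell^0$ has the smallest threshold of the five penalties. The right side is the value of the formula at the lasso residual $\min(v,1)$, in agreement with [21]. For equal magnitudes, $n^*_\rho\ge2kL$ for every penalty, and nonconvexity gains nothing to leading order.

Now take $a_i=R^{-(i-1)/(k-1)}$ with $\log R=o(k)$. Comparing the sum with an integral gives
$$\|f_\rho(a/T)\|^2=\frac{k-1}{\log R}\int_{a_k/T}^{a_1/T}f_\rho(v)^2\frac{dv}v+O(1).$$
For fixed $R>1$ this yields $n^*_{\ell^0}\sim kL(1-R^{-2})/\log R$. At $R=10$, the default dynamic range in [9], this is about $0.43\,kL$, against $2kL$ for the lasso.

If $R\to\infty$, then
$$n^*_\rho\sim k\Big(1+I_\rho\frac{\log p}{\log R}\Big),\qquad I_\rho=2\int_0^\infty f_\rho(v)^2\frac{dv}v.$$
Here $I_\rho=1$ for $\ell^0$, and $I_\rho=1+2\log(\tau+1/2)$ for capped-$\ell^1$. In particular, $R=p^d$ gives $n^*_{\ell^0}\sim(1+1/d)k$, with no logarithmic factor.

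## 5 Conclusions

On incoherent, redundant, nearly tight designs, the sample size needed for a smoothed continuation path without wrong variables is an explicit function of the penalty and the magnitudes. Two questions remain. One is whether the smoothing can be removed for generic magnitudes. The other is whether allowing temporary wrong selections replaces $\log p$ by $\log(p/k)$ on every such design, as [16] suggests for Gaussian ones.

## A Appendix

### A.1 Notation and standard tools

Constants $C,c'$ depend only on $c$, $\gamma$ and the smooth rule, and $p$ is large. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(p^{-D})$ for every $D$. We write $\|\cdot\|_{(r)}$ for the $L^r$ norm of a random variable and $A^+$ for the pseudoinverse.

For a vector valued function $U$ of a sign vector $s$, let $DU(s)$ be the matrix whose $l$th column is $U(s^l)-U(s)$. Here $s^l$ is $s$ with its $l$th sign flipped. We use the following facts.

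**(T1)** [2] A real function $R$ of independent uniform signs satisfies $\|R-\mathbb ER\|_{(r)}\le C\sqrt r\,\big\|\,\|DR\|\,\big\|_{(r)}$ for $r\ge2$.

**(T2)** [18, Theorem 1.1] Let $\Phi$ have at most $p$ columns, with squared norms at most $d$ and mutual inner products at most $\mu'$ in modulus. Let $J$ contain each column independently with probability $\varpi$, and let $h\ge\varpi\|\Phi\|^2$. Then
$$\big\|\,\|\Phi_J\|^2\big\|_{(2L)}\le C\big(d+h+\sqrt{dhL}+\mu'L\big).$$

**(T3)** An increasing event has at most twice the probability under a uniform subset of size $m$ that it has under independent sampling with mean size $m$. Indeed, $m$ is a median of the binomial size.

**(T4)** Samples without replacement are negatively associated [11]. Their sums with nonnegative weights therefore obey Bernstein's inequality.

### A.2 Projecting out a random set of columns

Let $S_m=\{\pi(1),\dots,\pi(m)\}$ and $A_m=\Psi_{S_m}\Psi_{S_m}^\top$, and let $P_m$ be the orthogonal projector onto $\ker A_m$. Put $\Lambda=L^{1.2}$. The matrix Chernoff inequality [19] and (T3) give $\mathbb P(\|A_n\|>\Lambda)\le2n(2\mathrm e/\Lambda)^\Lambda$, so $\|A_n\|\le\Lambda$ w.o.p.

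For $\alpha<1$, the Marchenko–Pastur law $\mathrm{MP}_\alpha$ has mass $1-\alpha$ at zero and the rest on $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$. It satisfies $\int_{x>0}x^{-1}d\mathrm{MP}_\alpha=\alpha/(1-\alpha)$. Its transform $g=\int(u-x)^{-1}d\mathrm{MP}_\alpha$ solves $u=1/g+\alpha/(1-g)$.

Universal spectra of random subframes were observed in [8]. We need an entrywise statement, which we prove by following the resolvent along characteristics, as in [20].

**Lemma A.1.** *W.o.p., for all $m\le k$, all $j,l\notin S_m$ and all polynomials $F$,*
$$\Big|\psi_j^\top F(A_m)\psi_l-\delta_{jl}\int F\,d\mathrm{MP}_{m/n}\Big|\le12\Lambda\vartheta\max_{|u|=4\Lambda}|F(u)|.\tag{4}$$

*Proof.* Fix $m_1\le k$ and a complex $u$ with $|u|=4\Lambda$. Let $g$ be the transform of $\mathrm{MP}_{m_1/n}$ at $u$. For $m\le m_1$ put
$$u_m=\frac1g+\frac m{n(1-g)},\qquad R_m=(u_m-A_m)^{-1},\qquad X_m(j,l)=\psi_j^\top R_m\psi_l-g\delta_{jl}.$$
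Then $u_{m_1}=u$, $|u_m-u|\le2$ and $|X_0(j,l)|\le\vartheta$. Stop at the first $m$ for which $\|A_m\|>\Lambda$, or $|X_m(j,l)|>2\vartheta$ for some $j,l\notin S_m$. The Welch bound gives $1/n\le2\vartheta^2$.

Let $m$ precede the stopping time, let $i=\pi(m+1)$, and let $\tilde R=(u_{m+1}-A_m)^{-1}$. Then $\|R_m\|,\|\tilde R\|\le1/\Lambda$, and
$$\tilde R=R_m-\frac{R_m^2}{n(1-g)}+O(n^{-2}),\qquad R_{m+1}=\tilde R+\frac{\tilde R\psi_i\psi_i^\top\tilde R}{1-\psi_i^\top\tilde R\psi_i}.$$
For $j,l\notin S_m$ let
$$\xi=\mathbf 1\{i\ne j,l\}\,\frac{(\psi_j^\top\tilde R\psi_i)(\psi_i^\top\tilde R\psi_l)}{1-\psi_i^\top\tilde R\psi_i}.$$
When $i\ne j,l$, each factor in the numerator has modulus at most $3\vartheta$. The denominator is $1-g+O(\vartheta)$. Conditionally on the past,
$$\mathbb E\,\psi_i\psi_i^\top=\frac{\Psi\Psi^\top-A_m}{p-m}=\frac{I+O(\vartheta\Lambda)}n,\tag{5}$$
and the event $i\in\{j,l\}$ has probability $O(\vartheta/n)$. Hence
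$$|\xi|\le C\vartheta^2,\qquad\mathbb E|\xi|^2\le\frac{C\vartheta^2}{n\Lambda^2},\qquad\mathbb E\xi=\frac{\psi_j^\top R_m^2\psi_l}{n(1-g)}+O\Big(\frac\vartheta{n\Lambda}\Big).$$

The main term of $\mathbb E\xi$ cancels that of $\psi_j^\top(\tilde R-R_m)\psi_l$. So up to the stopping time, and while $j,l\notin S_m$, the difference $X_m(j,l)-X_0(j,l)$ equals a martingale plus $O(\vartheta/\Lambda)$. By Freedman's inequality [7], this martingale stays below $\vartheta/2$ in modulus except with probability $Ce^{-c'\Lambda^2}$. A union bound over $j,l$ shows that w.o.p. the process does not stop by time $m_1$.

Apply this to every $m_1$ and to a $\vartheta$-net of the circle. Then $|X_{m_1}(j,l)|\le3\vartheta$ on the whole circle, and Cauchy's formula gives (4). ∎

The next proof tracks a potential under rank one updates, an idea from [1].

**Lemma A.2.** *W.o.p., for all $m\le k$, we have $\Psi_{S_m}^\top\Psi_{S_m}\succeq I/C$, and for all $j,l\notin S_m$,*
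$$\Big|\psi_j^\top P_m\psi_l-\Big(1-\frac mn\Big)\delta_{jl}\Big|\le L^{-6},\qquad\Big|\psi_j^\top A_m^+\psi_l-\frac m{n-m}\delta_{jl}\Big|\le L^{-6}.\tag{6}$$

*Proof.* Let $b_0=(1-\sqrt{1-c})^2$, $K=2/b_0$, $K_2=K+8/c^2$ and $K_1=K_2\exp(1+16/c)$. Put $G_m=\Psi_{S_m}^\top\Psi_{S_m}$. Call $m$ *good* if (4) holds at $m$, $\|A_m\|\le\Lambda$ and $G_m\succeq I/K_1$. Call a quantity *negligible* if it is $O(\exp(-c'L^{0.1}))$.

*Estimates at a good time.* Let $F$ be the Chebyshev polynomial of degree $\lceil L^{0.7}\rceil$ for the interval $[1/K_1,\Lambda]$, normalized by $F(0)=1$. It is negligible on that interval and at most $p^{o(1)}$ on $|u|=4\Lambda$. Applying (4) to $F(x)$ and to the polynomial $(1-F(x))^2/x$ gives (6).

Next apply (4) to $x\big((4-x)/(4-b_0/2)\big)^{2\lceil L^{0.1}\rceil}$. This polynomial is nonnegative on $[0,\infty)$, at least $x$ on $[0,1/K]$, and negligible on $\{0\}\cup[b_0,4]$. It is also at most $p^{o(1)}$ on the circle. The nonzero eigenvalues of $A_m$ are at least $1/K_1$, so
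$$\psi_j^\top A_m^+\mathbf 1_{(0,1/K]}(A_m)\psi_j\le L^{-2},\qquad j\notin S_m.\tag{7}$$

*Good times persist.* Let $m<k$ be good. Put $H_m=G_m^{-1}$, $i=\pi(m+1)$, $w=\Psi_{S_m}^+\psi_i$ and $v=(w,-1)$. Block inversion gives
$$H_{m+1}=(H_m\oplus0)+\frac{vv^\top}{\|P_m\psi_i\|^2}.$$
By (6), $\|P_m\psi_i\|^2\ge c/2$ and $\|v\|^2\le2/c$. Let $\Pi$ be the spectral projector of $H_m\oplus0$ on $(K,\infty)$, and let $H$ be the restriction of $H_m$ to its range. Put $u=\sqrt{4/c}\,\Pi v$. By (7), $\|u\|^2\le CL^{-2}$. Since $vv^\top\preceq2\Pi vv^\top\Pi+2\Pi^\perp vv^\top\Pi^\perp$,
$$H_{m+1}\preceq(H+uu^\top)\oplus K_2I.$$

Let $r=\lceil L^{3/2}\rceil$. We use the Lieb–Thirring inequality $\mathrm{tr}(H^{1/2}XH^{1/2})^r\le\mathrm{tr}(H^rX^r)$ with $X=I+H^{-1/2}uu^\top H^{-1/2}$. As $r\|H^{-1/2}u\|^2\to0$, it gives
$$\mathrm{tr}(H+uu^\top)^r\le\mathrm{tr}H^r+2r\,u^\top H^{r-1}u.$$
By (5), $\mathbb E\,ww^\top\preceq2H_m/n$ conditionally on the past. Therefore
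$$\mathbb E\big[\mathrm{tr}H_{m+1}^r\mid\text{past}\big]\le\Big(1+\frac{16r}{cn}\Big)\mathrm{tr}H_m^r+nK_2^r.$$
Iterating, $\mathbb E[\mathrm{tr}H_m^r;\ 0,\dots,m-1\text{ good}]\le n^2K_2^r\exp(16r/c)$. By Markov's inequality, the event that all earlier times are good and $\|H_m\|>K_1$ has probability at most $n^2\exp(-r)$. Together with Lemma A.1, this shows that w.o.p. every $m\le k$ is good. ∎

### A.3 Conditioning of the projected design

For $m\le k$ and $j\notin S_m$ put $\phi_j=P_m\psi_j/\sqrt{1-m/n}$. Let $\Phi$ have these columns, and let $E=\Phi^\top\Phi-I$. Under (6), every entry of $E$ is at most $L^{-5}$ in modulus. Also $\|\Phi\|^2\le Cp/n$.

**Lemma A.3.** *W.o.p., for all $m\le m'\le k$ and all $\beta\in[1/L,1]$ with $m'-m\le\beta n$, the set $J=S_{m'}\setminus S_m$ satisfies $\|E_{JJ}\|\le\sqrt\beta\,L^{0.38}$.*

*Proof.* Fix $m,m'$ and the smallest admissible $\beta$. Condition on $S_m$ satisfying (6). By (T3), we may let $J$ contain each remaining index independently with probability $\varpi$, where $\varpi\|\Phi\|^2\le h:=C\beta$. Put $r=2L$.

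The off-diagonal part of $E_{JJ}$ is twice the average, over all index sets $\mathcal I$, of its part linking $\mathcal I$ with $\mathcal I^c$. It therefore suffices to bound $X=\|\Phi_{J\cap\mathcal I}^\top\Phi_{J\setminus\mathcal I}\|$ in $L^r$ for a fixed $\mathcal I$.

Let $A=\Phi_{J\cap\mathcal I}\Phi_{J\cap\mathcal I}^\top$. By (T2), $\big\|\,\|A\|\,\big\|_{(r)}\le C\sqrt L$. Put $B=A+hI-\mathbb EA\succeq A$, and $\phi_j'=B^{1/2}\phi_j$ for $j\notin\mathcal I$. Then
$$X^2\le\|\Phi'_{J\setminus\mathcal I}\|^2,\qquad\phi_j'^\top\phi_l'=h\,\phi_j^\top\phi_l+\sum_{i\in\mathcal I}(\mathbf 1_{i\in J}-\varpi)E_{ji}E_{il}.$$
Let $\xi$ be the largest modulus of the last sum over $j,l\notin\mathcal I$. Each sum has variance at most $CL^{-10}$ and terms at most $L^{-10}$. Bernstein's inequality gives $\|\xi\|_{(r)}\le CL^{-4}$.

Now condition on $J\cap\mathcal I$ and apply (T2) to $\Phi'$. Its parameters are $2h+\xi$ for the squared norms, $hL^{-5}+\xi$ for the inner products, and $h(\|A\|+h)$ in place of $h$. Averaging over $J\cap\mathcal I$ and using the Cauchy–Schwarz inequality,
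$$\|X^2\|_{(r)}\le C\big(\beta\sqrt L+\beta L^{3/4}+L^{-3}\big)\le C\beta L^{3/4}.$$
Thus $\big\|\,\|E_{JJ}\|\,\big\|_{(r)}\le C\sqrt\beta L^{3/8}$. Markov's inequality and a union bound finish the proof. ∎

### A.4 Two lemmas on functions of signs

**Lemma A.4.** *Let $U^1,U^2,U^3$ be vector functions of $s$ with $\|DU^m\|\le\beta\le1$ everywhere. Let $G_i=h_i(s_i,U_i)$, where $U_i=(U_i^1,U_i^2,U_i^3)$. Suppose that the first and second derivatives of $h_i(\pm1,\cdot)$ are bounded by $C$ on a convex set containing all values of $U_i$. Then $DG=N_0+N$, where $\|N\|\le C\beta$ and $N_0$ is diagonal with entries $h_i(-s_i,U_i)-h_i(s_i,U_i)$.*

*Proof.* For $l\ne i$, Taylor's formula gives
$$(DG)_{il}=\sum_m\partial_mh_i(s_i,U_i)\,(DU^m)_{il}+O\Big(\sum_m(DU^m)_{il}^2\Big).$$
The first term defines a matrix of norm $O(\beta)$. The second has absolute row and column sums $O(\beta^2)$, and hence norm $O(\beta^2)$. For $l=i$, both the right side and $(DG-N_0)_{ii}$ are $O(\beta)$. The discrepancy is therefore a diagonal matrix of norm $O(\beta)$. ∎

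**Lemma A.5.** *Consider between $p/2$ and $p$ variables $X_j=\sum_lc_{jl}s_l+g_j$, where $g$ is a centered Gaussian vector independent of the signs. Suppose that $|c_{jl}|\le CL^{-5}$ and $\mathbb EX_jX_{j'}=v\delta_{jj'}+O(L^{-4})$, with $1/(CL)\le v\le C$. Then $\max_jX_j\ge(1-o(1))\sqrt{2vL}$ with probability tending to one.*

*Proof.* We interpolate as in [17]. The function $\Xi(X)=L^{-2}\log\sum_j\exp(L^2X_j)$ is within $1/L$ of $\max_jX_j$. Replace $s_l$ by $\sqrt u\,s_l+\sqrt{1-u}\,g_l'$, with independent standard Gaussians $g_l'$. Write $\partial_l$ for differentiation along $(c_{jl})_j$. Gaussian integration by parts gives
$$\frac d{du}\mathbb E\,\Xi=\frac12\sum_l\mathbb E\big[u^{-1/2}s_l\partial_l\Xi-\partial_l^2\Xi\big].$$
By Taylor's formula, the $l$th term is at most $C\,\mathbb E\sup_{|s_l|\le1}|\partial_l^3\Xi|$ in modulus. We have $|\partial_l^3\Xi|\le CL^4\sum_jw_j|c_{jl}|^3$, where the probability weights $w_j$ are proportional to $\exp(L^2X_j)$. Varying one $s_l$ in $[-1,1]$ changes these weights by a bounded factor. Summing over $l$ bounds the derivative by $CL^4L^{-5}v=o(1)$.

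In the Gaussian case $u=0$, the Sudakov–Fernique inequality gives an expected maximum of at least $(1-o(1))\sqrt{2vL}$. Finally, the maximum is a convex, $O(\sqrt v)$-Lipschitz function of independent signs and standard Gaussians. Its variance is therefore $O(v)$. ∎

### A.5 A surrogate iteration

In this subsection we assume that $T_0\ge a_1$ and $\Delta(T_t)\le2$ for $0\le t\le M$. Then
$$\|f(a/T_t)\|^2\le2n/L,\qquad\sigma/T_t\le C/\sqrt L.\tag{8}$$
Put $c_0=c/8$, $\kappa=L^{-0.98}$ and $\delta=L^{-0.1}$. Define the large and the intermediate coordinates by
$$\mathcal L_t=\{j:|x_j^\dagger|>L^2T_t\},\qquad\mathcal B_t=\{j:c_0T_t<|x^\dagger_j|\le L^2T_t\}.$$
The set $\mathcal L_t$ equals $S_m$ for a deterministic $m=\alpha_tn$. Let $\Phi^t$ and $E^t$ be the matrices of Section A.3 for this $m$.

For $j\notin\mathcal L_t$ let $\omega_j=\min\{1,|x_j^\dagger|/(c_0T_{t+1})\}$, and let $\Omega=\mathrm{diag}(\omega)$. Then $\omega=1$ on $\mathcal B_t'=\mathcal B_t\cup\mathcal B_{t+1}$. By (8), each interval $(T_{t'+1},T_{t'}]$ with $0\le t'<t$ contains at most $8n/L$ magnitudes. The magnitudes in $(T_t,L^2T_t]$ lie in $O(\log L)$ such intervals. Using (8) for the remaining ones, we get
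$$|\mathcal B_t'|\le\sum_j\omega_j^2\le Cn\frac{\log L}L\le\kappa n.\tag{9}$$

**Properties of the support.** W.o.p. over $\pi$, for all $t\le M$ and $j,j'\notin\mathcal L_t$,
$$\|E^t_{\mathcal B'_t,\cdot}\,\Omega\|\le\delta,\qquad\|E^t_{j,\cdot}\,\Omega\|\le C\sqrt\kappa,\tag{10}$$
$$\sum_{l\notin\mathcal L_t}E^t_{jl}E^t_{j'l}f(x_l^\dagger/T_t)^2=\frac{\|f(a/T_t)\|^2}{n(1-\alpha_t)}\delta_{jj'}+O(L^{-4}).\tag{11}$$

For the first bound, write $\Omega=\int_0^1\mathrm{diag}(\mathbf 1\{\omega_j>u\})\,du$. The set $\{\omega>u\}$ contains $\mathcal B'_t$ and has the form $S_{m'}\setminus S_m$. By (9), its size is at most $n\min(1,\kappa/u^2)$. Lemma A.3 bounds the norm by $L^{0.38}\int_0^1\min(1,\sqrt\kappa/u)\,du\le\delta$.

For the other two, condition on $S_m$. Assumption 2.1 gives $\Phi^t\Phi^{t\top}=\frac p{n(1-\alpha_t)}(P_m+O(\vartheta))$. So the average of $E^t_{jl}E^t_{j'l}$ over $l\notin\mathcal L_t$ is $(\delta_{jj'}+O(L^{-5}))/(n(1-\alpha_t))$. The sums with weights $\omega_l^2$ and $f(x^\dagger_l/T_t)^2$ have terms $O(L^{-10})$, whose variances add up to $O(\kappa L^{-10})$. By (T4), they are w.o.p. within $L^{-4}$ of their means.

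From now on, fix $\pi$ satisfying (10), (11), Lemma A.2 and $\|A_k\|\le\Lambda$.

**Definition of the surrogate.** Let $\chi$ be odd and smooth, bounded together with its first two derivatives, with $\chi(u)=u$ on $[-3,3]$. For $\zeta\in[1,2]$ define
$$\Theta(a,w,u,\zeta)=\frac{(1-q(v))a+b(v)-q(v)\zeta\chi(u)}{1+q(v)(\zeta-1)},\qquad v=a+\chi(w)/\gamma.$$
The term $(1-q(v))a$ vanishes when $|a|$ is large. Hence $\Theta$ and its first two derivatives in $(w,u,\zeta)$ are bounded uniformly in $a$. Also $\Theta(a,0,0,1)=f(a)$.

We define vectors $F^t,Y^t,W^t$ indexed by $\mathcal L_t^c$, and a vector $Z^t$ indexed by $\mathcal L_t$, through
$$Y^t=E^tF^t+\frac{\Phi^{t\top}\eta}{T_t\sqrt{1-\alpha_t}},\qquad W^t=\zeta_t\chi(Y^t)+(\zeta_t-1)F^t,\qquad Z^t=\Psi_{\mathcal L_t}^+\Big(\Psi_{\mathcal L_t^c}F^t+\frac\eta{T_t}\Big).$$
Start with $F^0=x^\dagger/T_0$ and $\zeta_0=1$. For $t\ge1$ put
$$\zeta_t=\frac{1-\alpha_t}{1-\alpha_t-n^{-1}\sum_{i\in\mathcal B_t}q\big(x_i^\dagger/T_t+\chi(W_i^{t-1})/\gamma\big)},$$
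$$F_i^t=\Theta(x_i^\dagger/T_t,W_i^{t-1},Y_i^t,\zeta_t)\quad(i\in\mathcal B_t),\qquad F^t_j=x_j^\dagger/T_t\quad(j\notin\mathcal L_t\cup\mathcal B_t).\tag{12}$$
By (9), $1\le\zeta_t\le1+C\kappa$. By (10), equation (12) is a contraction in $F^t_{\mathcal B_t}$, so it has a unique solution, which is continuous in $\eta$.

Under $(s,\eta)\mapsto(-s,-\eta)$, the number $\zeta_t$ is even and $F^t,Y^t,W^t,Z^t$ are odd. These vectors therefore have mean zero. Note also that $W_j^t=Y_j^t+O(\kappa)$ whenever $|Y_j^t|\le3$.

**Lemma A.6.** *Let $\bar Y^t$ be obtained from $Y^t$ by replacing $F^t$ with $f(x^\dagger/T_t)$. W.o.p., for all $t\le M$,*
$$\|Y^t-\bar Y^t\|_\infty\le L^{-0.08},\qquad\|Z^t\|_\infty\le L^{3/2}.$$

*Proof.* By Markov's inequality, it suffices to show that
$$\|Y^t_j-\bar Y_j^t\|_{(L)}\le CL^{-0.09},\qquad\|Z_i^t\|_{(L)}\le CL.$$
By the central limit theorem and Fatou's lemma, we may replace $\eta$ by $\sigma$ times a normalized sum of independent sign vectors. Every quantity is then a function of signs, and $\|D\eta\|\le2\sigma$.

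*Step 1: bounds on discrete derivatives.* Let $K=2\sup|\Theta|+3$. We show by induction that, everywhere,
$$\|DF^t_{\mathcal B_t}\|\le K,\qquad\|DY^t_{\mathcal B_t'}\|+\|DW^t_{\mathcal B_t'}\|\le C\delta.\tag{13}$$

Let $t\ge1$. Since $\|DW^{t-1}_{\mathcal B_t}\|\le1$, Lemma A.4 shows that the vector of $q$-values defining $\zeta_t$ has derivative of norm at most $C$. Thus $\|D\zeta_t\|\le C\sqrt{\kappa n}/n$, and the constant vector $\zeta_t\mathbf 1_{\mathcal B_t'}$ has derivative of norm at most $C\kappa$. For $t=0$ these bounds are trivial, as is the first bound in (13).

Next, the first bound in (13) implies the second. Outside $\mathcal B_t$, the matrix $DF^t$ is diagonal with entries at most $2\omega_j$ in modulus. So
$$DF^t=\Omega N\quad\text{with}\quad\|N\|\le K+2.\tag{14}$$
By (10), $\|\Phi^t_{\mathcal B'_t}\|\le2$. Together with (8), (10) and (14), this gives $\|DY^t_{\mathcal B_t'}\|\le C\delta$. Lemma A.4 gives the same bound for $\zeta_t\chi(Y^t)$. On $\mathcal B_t'$ the product rule gives
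$$D\big((\zeta_t-1)F^t\big)=DF^t\,\mathrm{diag}\big(\zeta_t(s^l)-1\big)_l+F^tD\zeta_t,$$
which has norm at most $C\kappa$. The constants here do not depend on $t$.

It remains to prove the first bound for $t\ge1$. Solve (12) by fixed point iteration, starting from $F_{\mathcal B_t}=0$. If an iterate has derivative of norm at most $K$, then its $Y_{\mathcal B_t}$ has derivative of norm at most $C\delta$, as above. By Lemma A.4, the next iterate has derivative of norm at most $2\sup|\Theta|+C\delta\le K$. Passing to the limit proves (13).

*Step 2: single coordinates.* By (8), (10) and (14), $\|DY_j^t\|\le C\sqrt\kappa$ for every $j\notin\mathcal L_t$. So (T1) gives
$$\mathbb E(Y_j^t)^2+\mathbb E(W_j^t)^2\le C\kappa.\tag{15}$$
Since $\|\Psi^+_{\mathcal L_t}\|\le C$, we also have $\|DZ_i^t\|\le C(\|\Psi_{\mathcal L_t^c}\Omega\|+1)\le C(\|A_k\|^{1/2}+1)$. To bound this, note that the Chernoff bound of Section A.2 holds with $L$ in place of $\Lambda$, with failure probability $2n(2\mathrm e/L)^L$. We may therefore include $\|A_k\|\le L$ among the properties of $\pi$. Then (T1) gives $\|Z_i^t\|_{(L)}\le CL$.

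*Step 3: the nonlinear remainder.* For $t=0$ we have $Y^0=\bar Y^0$. For $t\ge1$, fix $j$ and write $e_l=E^t_{jl}$ for $l\in\mathcal B_t$. Then $\sum_le_l^2\le C\kappa$, $|e_l|\le L^{-5}$, and
$$R:=Y_j^t-\bar Y_j^t=\sum_{l\in\mathcal B_t}e_l\big(F_l^t-f(x_l^\dagger/T_t)\big).$$
Apply Lemma A.4 to $\Theta-f$. Since $|\Theta(a,w,u,\zeta)-f(a)|\le C(|\chi(w)|+|\chi(u)|+\zeta-1)$, we obtain
$$\|DR\|\le C\delta\sqrt\kappa+C\sqrt Q,\qquad Q=\sum_{l\in\mathcal B_t}e_l^2\big(\chi(W_l^{t-1})^2+\chi(Y_l^t)^2\big).$$
By (15), $\mathbb EQ\le C\kappa^2$. By Lemma A.4 again, $\|DQ\|\le C\delta(\sum_le_l^4)^{1/2}\le L^{-5}$. So (T1) gives $\|Q\|_{(L)}\le C\kappa^2$. Since $\mathbb ER=0$, a second use of (T1) gives
$$\|R\|_{(L)}\le C\sqrt L\,(\delta\sqrt\kappa+\kappa)\le CL^{-0.09}.\qquad∎$$

**Lemma A.7.** *Fix $\varepsilon'>0$. With probability tending to one, for all $t\le M$,*
$$\max_{j\notin\mathcal A^\dagger}|Y_j^t|\le\Delta(T_t)+\varepsilon',\qquad\max_{i\in\mathcal A^\dagger\setminus\mathcal L_t}|Y_i^t|\le\Delta(T_t)\sqrt{\frac{\log k}L}+\varepsilon'.$$
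*If $\Delta(T_M)\ge1/2$, then with probability tending to one also $\max_{j\notin\mathcal A^\dagger}|Y_j^M|\ge\Delta(T_M)-\varepsilon'$.*

*Proof.* The vector $\bar Y^t$ is linear in the signs and the noise. By (11), its covariances are $v_t\delta_{jj'}+O(L^{-4})$, where
$$v_t=\frac{\|f(a/T_t)\|^2+n\sigma^2/T_t^2}{n(1-\alpha_t)}.$$
By (9), $0\le k(T_t)-\alpha_tn\le\kappa n$, so $2Lv_t=(1+o(1))\Delta(T_t)^2$.

Each $\bar Y_j^t$ is subgaussian with variance proxy equal to its variance. A union bound over coordinates gives the two upper bounds for $\bar Y^t$, with $\varepsilon'/2$, except with probability $Cp^{-c'\varepsilon'^2}$. This survives a union bound over $p^{o(1)}$ levels. Lemma A.5 gives the lower bound for $\bar Y^M$. Lemma A.6 transfers all three bounds to $Y^t$. ∎

### A.6 Proof of Theorem 3.1

We may assume that $\varepsilon\le c/16$. In case (ii), replace $M$ by the first index with $\Delta(T_M)\ge\gamma+\varepsilon$. Then $M\ge1$. The monotonicity of $f(v)/v$ gives $\|f(a/T_M)\|\le\|f(a/T_{M-1})\|/\gamma$. Moreover $k(T_M)-k(T_{M-1})\le4\|f(a/T_{M-1})\|^2=o(n)$. Hence $\Delta(T_M)\le(1+o(1))(\gamma+\varepsilon)/\gamma\le2$.

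So Section A.5 applies in both cases. We work on the events of Lemmas A.6 and A.7 with $\varepsilon'=\varepsilon/4$. The bounds of Lemma A.7 then hold for $W^t$ with $\varepsilon/2$, and $\chi$ acts as the identity on every $Y^t$ and $W^t$.

*Claim.* If $t\le M$ and $\mathcal A_1,\dots,\mathcal A_t\subset\mathcal A^\dagger$, then
$$z^t=x^\dagger+T_tW^t\ \text{ off }\mathcal L_t,\qquad z^t=x^\dagger+T_tZ^t\ \text{ on }\mathcal L_t.\tag{16}$$

This is clear for $t=0$. Assume it for $t-1$. For $i\in\mathcal L_t$,
$$|z_i^{t-1}|\ge L^2T_t-L^{3/2}T_{t-1}\ge\theta T_t,$$
so $q_i=1$ and $b_i=0$. For $i\in\mathcal A^\dagger\setminus(\mathcal L_t\cup\mathcal B_t)$, the bound $\log k\le(1-c)L$ gives
$$|z_i^{t-1}|/T_{t-1}\le c_0+(\gamma+\varepsilon)(1-c/2)+\varepsilon/2\le\gamma,$$
so $q_i=b_i=0$. The same holds outside $\mathcal A^\dagger$ by hypothesis. In particular $\nu_t\ge c$ and $\zeta_t=(1-\alpha_t)/\nu_t$.

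Define $h=T_tF^t$ off $\mathcal L_t$ and $h=-T_tZ^t$ on $\mathcal L_t$. We check that $x^\dagger-h$ solves (2). Its residual is
$$\Psi h+\eta=P_{|\mathcal L_t|}\big(T_t\Psi_{\mathcal L_t^c}F^t+\eta\big).$$
Its dual variable therefore vanishes on $\mathcal L_t$ and equals $\zeta_tT_t(F^t+Y^t)$ elsewhere. Thus the sum of its primal and dual variables is the right side of (16).

Equation (2) now holds trivially outside $\mathcal B_t$. On $\mathcal B_t$ it reads
$$F_i^t=(1-q_i)x_i^\dagger/T_t+b_i-q_iW_i^t,$$
which is (12). The solution of (2) is unique, since $\nu_t>0$ and $\Psi_{\mathcal A^\dagger}$ has full column rank by Lemma A.2. This proves the claim.

In case (i), (16) gives $|z_j^t|\le(\gamma-\varepsilon/2)T_t<T_{t+1}$ for $j\notin\mathcal A^\dagger$. By induction, $\mathcal A_t\subset\mathcal A^\dagger$ for all $t\le M+1$, and every step is well defined.

Under (3) we have $f(a/T_M)=0$ and $k(T_M)=k$, so
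$$T_M\Delta(T_M)\sqrt{\frac{\log k}L}=\sigma\sqrt{\frac{2n\log k}{n-k}}.$$
Apply Lemma A.7 with $\varepsilon'<\theta(1-\gamma)/2$, and the bound on $Z^M$. They give $|z_i^M|\ge\theta T_{M+1}$ on $\mathcal A^\dagger$. So $q_i=1$ and $b_i=0$ there, and step $M+1$ is least squares on $\mathcal A^\dagger$.

In case (ii), we are done if a wrong index has entered by step $M$. Otherwise (16) holds at $M$. Lemma A.7 then gives some $j\notin\mathcal A^\dagger$ with $|z_j^M|\ge(\gamma+\varepsilon/2)T_M>T_{M+1}$. Hence $j\in\mathcal A_{M+1}$. ∎

### A.7 Proof of Theorem 3.2

Both $f$ and $f_\rho$ equal $v$ on $[0,1]$. Hence for either function and any $u\in(0,1)$,
$$k(uT)-k(T)\le u^{-2}\|f(a/T)\|^2.\tag{17}$$

The upper bound in (1), together with (17), gives $n_f^*\le(1+e)^2(1+1/L)n_\rho^*$. By (17), each dyadic interval contains at most $4n^*_\rho/(2L)$ magnitudes. By the choice of $V$, the terms with $a_i/T>V$ thus contribute at most $e\,n^*_\rho$ to $2L\|f_\rho(a/T)\|^2$. So the lower bound in (1) gives $n_f^*\ge(1-e)n_\rho^*$.

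The hypotheses also give $\Delta(T_0)^2\le1/18$ and (3).

(i) For small $e$ we have $n\ge(1+\varepsilon/2)n_f^*$. For every $T$,
$$\Delta(T)^2\le\frac{n_f^*-k(T)}{n-k(T)}\le\frac1{1+\varepsilon/2}.$$
Theorem 3.1(i) applies as soon as $\gamma^2>1/(1+\varepsilon/2)$. With $\sigma=0$, the least squares estimator on $\mathcal A^\dagger$ is $x^\dagger$.

(ii) For small $e$, some $T$ satisfies $k(T)+2L\|f(a/T)\|^2\ge(1+\varepsilon/2)n$. Then $\Delta(T)>1$, which forces $a_k/\theta<T<T_0$. Choose $t\le M$ with $\gamma T_t<T\le T_t$. By (17) and the monotonicity of $f(v)/v$,
$$(1+\varepsilon/2)n\le k(T_t)+\gamma^{-2}(2L+1)\|f(a/T_t)\|^2.$$
Hence $\Delta(T_t)^2\ge\gamma^2(1+\varepsilon/2)-o(1)$, and Theorem 3.1(ii) applies. ∎

### A.8 Proof of Proposition 3.3

By Lemma A.2, $\Psi_{\mathcal A^\dagger}$ has full column rank w.o.p. If a lasso solution has the sign vector of $x^\dagger$, its optimality conditions give $|w_j^\top s|\le1$ for all $j\notin\mathcal A^\dagger$, where $w_j=\Psi^+_{\mathcal A^\dagger}\psi_j$. By (6),
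$$w_j^\top w_l=\psi_j^\top A_k^+\psi_l=v\delta_{jl}+O(L^{-6}),\qquad v=\frac k{n-k}\ge\frac1{(2-\varepsilon)L}.$$

The entry of $w_j$ at $i\in\mathcal A^\dagger$ equals $\psi_i^\top P^{(i)}\psi_j/\psi_i^\top P^{(i)}\psi_i$, where $P^{(i)}$ projects out the other $k-1$ columns of the support. These columns form a uniform random subset. So by (6) and a union bound, all such entries are $O(L^{-6})$ w.o.p.

Lemma A.5 now gives $\max_j|w_j^\top s|\ge(1-o(1))\sqrt{2/(2-\varepsilon)}>1$ with probability tending to one. ∎
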